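\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\const}{\mathrm{const}}

\title{Sharp conditions for the hidden convexity of a speed planning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-convex problem of choosing the speed of a power-limited vehicle on a given path so as to minimize a weighted sum of time and energy. Ardizzoni, Consolini, Laurini and Locatelli proved that a convex relaxation with tightened bounds is exact, under assumptions that restrict the slope pointwise and tie the weight to the discretization step. We identify two explicit speed levels and prove that, with two-sided bound tightening, the relaxation is exact unless the road can slow the vehicle from the upper level to below the lower one despite full traction. The condition is checked in linear time, admits arbitrarily steep short ramps, and neither level can be improved. We also show that hidden convexity itself can fail, by constructing instances with exactly two optimal solutions. Finally, we give an algorithm that finds an $\varepsilon$-optimal solution on every road, with a number of operations polynomial in $\log(1/\varepsilon)$.
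\end{abstract}

\section{Introduction}
This paper is concerned with the discretized speed planning model of \cite{ACLL1,ACLL2}. A path is sampled at $n\geq 3$ nodes with spacing $h$, and the variable $w_i$ is the (scaled) squared speed at node $i$. Step $i$ joins nodes $i$ and $i+1$. For a vehicle of mass $M$, the data are:
\begin{itemize}
\item the force limit $a=g\mu>0$ and the power limit $p=\Pmax/M>0$, both per unit mass;
\item the drag coefficient $\gamma\geq0$, for which we set $\rho=1-h\gamma$;
\item the resistance $b_i=g(\sin\alpha_i+c)$ due to slope and rolling on step $i$, which we allow to be any real number;
\item the fraction $\eta\in[0,1]$ of braking energy that is recovered;
\item the weight $\lambda\geq0$ of energy, for which we set $\Lambda=\lambda M$;
\item limits $0\leq\wmin\leq\wmax$, which coincide at nodes $1$ and $n$ and thus fix the initial and final speed.
\end{itemize}
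The force per unit mass on step $i$ is
\[
f_i(w)=\frac{w_{i+1}-\rho w_i}{h}+b_i .
\]
Let $\tau(x)=x^{-1/2}$, with $\tau(0)=+\infty$, and let $\bar w=(p/a)^2$. The largest available traction is $U(x)=a$ for $x\leq\bar w$ and $U(x)=p\tau(x)$ for $x>\bar w$. Full traction and full braking on step $i$ are described by the maps
\[
L_i(x)=\rho x+hU(x)-hb_i,\qquad B_i(x)=\rho x-ha-hb_i .
\]
The feasible region is
\[
X=\{w:\ \wmin\leq w\leq\wmax,\ \ B_i(w_i)\leq w_{i+1}\leq L_i(w_i),\ \ i=1,\ldots,n-1\},
\]
and, with $e(f)=\max\{\eta f,f\}$, the problem is
\begin{equation}\label{eq:P}
\min_{w\in X}\ J(w),\qquad J(w)=h\sum_{i=1}^{n-1}\big[\Lambda e(f_i(w))+\tau(w_i)\big].
\end{equation}
The power limit makes $X$ non-convex. We only consider instances that have a feasible point of finite cost. In \cite{ACLL1,ACLL2} the lower limits are zero at the interior nodes, while here they are arbitrary.

\subsection{Literature review}
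\subsubsection{Convex relaxations}
A second order cone relaxation of \eqref{eq:P} was introduced in \cite{ACLL1} and proved exact, under suitable assumptions, when the final speed is free. The closest work to ours is \cite{ACLL2}. Its main result, Proposition~5.1, extends exactness to a fixed final speed by tightening the lower bounds. The proof rests on three assumptions. Assumption~3.1 couples $h$ and $\lambda$. Assumption~3.2 bounds the slope at every node where $\wmax_i>\bar w$. Assumption~4.1 is a bound on $h$ that makes $L_i$ increasing. Whether the first two are needed is not addressed there.

A later preprint of the same authors, which we report from memory, studies the relaxation that keeps only the bounds given by the least and greatest elements of $X$. It proves an exactness result for this box relaxation and solves it approximately in $O(n^2)$ time. The relaxation used below is at least as tight as the box relaxation on every instance. An exactness result for a related train model, with a different discretization and a prescribed journey time, is stated in \cite{LFW}.

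\subsubsection{Optimal control and dynamic programming}
Lattice structure and forward--backward passes are established tools for minimum-time planning \cite{CLLM,CLMNV}. In train control, the role of the optimal cruising speed and the need to apply full traction ahead of a steep climb are classical \cite{Kh,AHPVZ}. Our Lemma~\ref{lem:back} is a discrete form of this principle. For general objectives, the dual dynamic programming method of \cite{WYHL} converges to a global optimum on convex instances and to a KKT point on non-convex ones. Our algorithm propagates piecewise polynomial value functions, as is done for total variation problems in \cite{KPR}. It also borrows the block decomposition for sliding minima from \cite{vH,GW}.

\subsection{Outline of the paper}
Section~\ref{sec:rel} recalls the relaxation and the tightened bounds. Section~\ref{sec:exact} contains the main result, Theorem~\ref{th:main}, which keeps only the third assumption of \cite{ACLL2} and replaces the other two by the absence of a \emph{critical slowdown}. Section~\ref{sec:explicit} derives explicit conditions on the data, and recovers the result of \cite{ACLL2} under weaker hypotheses. Section~\ref{sec:sharp} proves sharpness, and obtains necessary and sufficient conditions for exactness over classes of roads. Section~\ref{sec:two} shows that no convex reformulation can preserve the optimal solutions of all instances. Section~\ref{sec:alg} shows that all instances can nevertheless be solved globally to high accuracy. Section~\ref{sec:concl} concludes.

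\section{The convex relaxation and the tightened bounds}\label{sec:rel}
The following is Assumption~4.1 of \cite{ACLL2}. It holds for small $h$ and is in force throughout.
\begin{assumption}\label{ass}
$\rho\geq \frac{hp}{2}\,\bar w^{-3/2}$.
\end{assumption}
It gives $0<L_i'\leq\rho\leq1$ away from $\bar w$. Hence $B_i<L_i$ are continuous, strictly increasing bijections of $\mathbb R$. Define
\[
\begin{array}{llll}
\hat y_n=\wmin_n, & \hat y_i=\max\{\wmin_i,L_i^{-1}(\hat y_{i+1})\}, &
y_1=\hat y_1, & y_{i+1}=\max\{\hat y_{i+1},B_i(y_i)\},\\[4pt]
\hat z_1=\wmax_1, & \hat z_{i+1}=\min\{\wmax_{i+1},L_i(\hat z_i)\}, &
z_n=\hat z_n, & z_i=\min\{\hat z_i,B_i^{-1}(z_{i+1})\}.
\end{array}
\]
These are the four tightening passes of \cite{ACLL2}. As in the minimum-time case \cite{CLMNV}, one round is enough.

\begin{lemma}
The vectors $y$ and $z$ are the least and the greatest element of $X$.
\end{lemma}
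\begin{proof}
By induction and monotonicity, every $w\in X$ satisfies $\wmin\leq\hat y\leq y\leq w\leq z\leq\hat z\leq\wmax$. So $y$ and $z$ respect the speed limits, and they satisfy the braking constraints by construction. If $z_i=\hat z_i$, then $z_{i+1}\leq\hat z_{i+1}\leq L_i(z_i)$. Otherwise $z_{i+1}=B_i(z_i)<L_i(z_i)$. If $y_{i+1}=\hat y_{i+1}$, then $y_{i+1}\leq L_i(\hat y_i)\leq L_i(y_i)$. Otherwise $y_{i+1}=B_i(y_i)<L_i(y_i)$.
\end{proof}

For a pair of bounds $(l,u)$, let $X'(l,u)=\{w:\ l\leq w\leq u,\ |f_i(w)|\leq a\text{ for all }i\}$. Once its auxiliary variables are eliminated, the relaxation of \cite{ACLL1,ACLL2} reads
\begin{equation}\label{eq:R}
\min_{w\in X'(l,u)}R(w),\qquad R(w)=h\sum_{i=1}^{n-1}\Big[\Lambda e(f_i(w))+\max\Big\{\tau(w_i),\frac{f_i(w)}p\Big\}\Big].
\end{equation}
The bounds used in \cite[Proposition~5.1]{ACLL2} are $(l,u)=(\hat y,\wmax)$. We mainly use $(l,u)=(y,z)$, which gives a second order cone program of the same size. For both choices $X\subseteq X'(l,u)$, and $R=J$ on $X$. All minima are attained, by compactness and lower semicontinuity.

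We say that $w$ \emph{violates step $j$} if $w_{j+1}>L_j(w_j)$. The relaxation is \emph{exact} if none of its optimal solutions violates a step. In that case \eqref{eq:P} and \eqref{eq:R} have the same optimal value and the same optimal solutions. The solution is then unique: the optimal set is convex, $J$ is constant on it, and $J$ is strictly convex in $w_2,\ldots,w_{n-1}$.

We need two other expressions for $R$. Put
\[
\kappa=\gamma\Big(\Lambda+\frac1p\Big),\qquad \varphi(x)=\Lambda\gamma x+\tau(x),\qquad (t)_+=\max\{t,0\}.
\]
Since $w_1$ and $w_n$ are fixed, $\sum_if_i=\const+\gamma\sum_iw_i$. Moreover $e(f)=f+(1-\eta)(-f)_+$. Therefore
\begin{align}
R(w)&=\const+h\sum_{i=1}^{n-1}\Big[\kappa w_i+\big(\tau(w_i)-f_i/p\big)_++\Lambda(1-\eta)(-f_i)_+\Big]\label{eq:R1}\\
&=\const+h\sum_{i=1}^{n-1}\Big[\varphi(w_i)+\big(f_i/p-\tau(w_i)\big)_++\Lambda(1-\eta)(-f_i)_+\Big].\label{eq:R2}
\end{align}
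We call the last term in each bracket the \emph{braking loss}.

\section{Exactness result}\label{sec:exact}
With the convention $0^{-2/3}=+\infty$, define the levels
\begin{equation}\label{eq:levels}
w^-=\min\{\bar w,(2\kappa)^{-2/3}\},\qquad w^+=\max\{\bar w,(2\gamma\Lambda)^{-2/3}\}.
\end{equation}
The value $(2\gamma\Lambda)^{-2/3}$ minimizes $\varphi$, so it corresponds to the optimal cruising speed.

\begin{definition}
A \emph{critical slowdown} is a sequence $x_j,\ldots,x_k$ such that
\[
x_{i+1}=L_i(x_i)\ \ (j\leq i<k),\qquad y_i\leq x_i<z_i\ \ (j\leq i\leq k),\qquad x_j\geq w^+,\qquad x_k<w^-.
\]
\end{definition}

We show that a violation at an optimal solution of the relaxation produces a critical slowdown. The first lemma describes what happens after the violation.

\begin{lemma}\label{lem:forw}
Let $(l,u)$ be $(y,z)$ or $(\hat y,\wmax)$, and let $w$ be an optimal solution of \eqref{eq:R} that violates step $j$. Put $x_j=w_j$ and $x_{i+1}=L_i(x_i)$ for $i\geq j$. Then $w_j>\bar w$, and there is $k>j$ such that $l_i\leq x_i<w_i$ for $j<i\leq k$ and $x_k<w^-$.
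\end{lemma}
\begin{proof}
From $U(w_j)<f_j(w)\leq a$ we get $w_j>\bar w$. Both choices of $l$ satisfy $l_{i+1}\leq L_i(l_i)$, so $x_i\geq l_i$ for all $i\geq j$. In particular $x_n\geq l_n=w_n$, whereas $x_{j+1}<w_{j+1}$. Hence there is $r$, with $j<r<n$, such that $x_i<w_i$ for $j<i\leq r$ and $x_{r+1}\geq w_{r+1}$.

Suppose that $x_i\geq w^-$ for $j<i\leq r$. Let $v$ be obtained from $w$ by replacing $w_{j+1},\ldots,w_r$ with $x_{j+1},\ldots,x_r$. Then
\[
f_i(v)=U(v_i)\quad(j\leq i<r),\qquad f_r(w)<f_r(v)\leq U(v_r),
\]
and the other steps are unchanged. Thus $v\in X'(l,u)$ and no braking loss increases. We compare the remaining terms of \eqref{eq:R1}, namely $T_i(w)=\kappa w_i+(\tau(w_i)-f_i(w)/p)_+$.
\begin{itemize}
\item For $i=j$, both forces are at least $p\tau(w_j)$, so $T_j(v)=T_j(w)=\kappa w_j$.
\item For $j<i<r$, let $H_1(x)=\max\{\kappa x,\ \kappa x+\tau(x)-a/p\}$. Then $T_i(v)=H_1(v_i)$, and $T_i(w)\geq H_1(w_i)$ because $f_i(w)\leq a$. For $x\geq\bar w$ we have $H_1(x)=\kappa x$. For $x\geq(2\kappa)^{-2/3}$ both entries of the maximum are nondecreasing. So $H_1$ is nondecreasing on $[w^-,\infty)$, and $T_i(v)\leq T_i(w)$.
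\item For $i=r$, let $H_2(x)=\kappa x+\tau(x)+\rho x/(hp)$. Since $f_r(v)\leq p\tau(v_r)$ and $v_{r+1}=w_{r+1}$,
\[
T_r(w)-T_r(v)\geq H_2(w_r)-H_2(v_r).
\]
The derivative $H_2'(x)=\kappa-\frac12x^{-3/2}+\rho/(hp)$ is positive for $x>(2\kappa)^{-2/3}$. By Assumption~\ref{ass}, it is also positive for $x>\bar w$. So it is positive for $x>w^-$, and $T_r(v)<T_r(w)$.
\end{itemize}
Hence $R(v)<R(w)$, a contradiction.
\end{proof}

The second lemma describes what happens before the violation. This is where the tightened upper bounds are used.

\begin{lemma}\label{lem:back}
Let $w$ be an optimal solution of \eqref{eq:R} with bounds $(y,z)$, and let $j$ be the first step that it violates. Then there is $s\leq j$ such that $w_s\geq w^+$, $w_{i+1}=L_i(w_i)$ for $s\leq i<j$, and $w_i<z_i$ for $s\leq i\leq j$.
\end{lemma}
\begin{proof}
Let $r\leq j$ be the least index such that $w_{i+1}=L_i(w_i)$ for $r\leq i<j$. Recall that $L_i(z_i)\geq z_{i+1}$. So an equality $w_i=z_i$ with $r\leq i\leq j$ would propagate to $w_j=z_j$ and give $w_{j+1}>z_{j+1}$. Therefore $w_i<z_i$ for $r\leq i\leq j$. In particular $r>1$, and $f_{r-1}(w)<U(w_{r-1})$ by the choice of $r$ and $j$.

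Suppose that $w_i<w^+$ for $r\leq i\leq j$. As $w_j>\bar w$, we have $w^+=(2\gamma\Lambda)^{-2/3}$, so $\varphi$ is strictly decreasing on $(0,w^+)$. Let $v_r=w_r+\delta$, let $v_{i+1}=L_i(v_i)$ for $r\leq i<j$, and let $v=w$ at the other nodes. For small $\delta>0$,
\begin{gather*}
w_i<v_i<\min\{z_i,w^+\}\quad(r\leq i\leq j),\\
f_{r-1}(w)<f_{r-1}(v)<U(w_{r-1}),\qquad U(v_j)<f_j(v)<f_j(w).
\end{gather*}
Thus $v\in X'(y,z)$. In \eqref{eq:R2}, the terms $\varphi(w_i)$ with $r\leq i\leq j$ strictly decrease, and no braking loss increases. The middle term vanishes on steps $r-1,\ldots,j-1$ for both vectors. On step $j$ it decreases from $(w_{j+1}-L_j(w_j))/(hp)$ to $(w_{j+1}-L_j(v_j))/(hp)$. Hence $R(v)<R(w)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
If there is no critical slowdown, then relaxation \eqref{eq:R} with bounds $(y,z)$ is exact. In particular, it has the same optimal value and the same unique optimal solution as problem \eqref{eq:P}.
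\end{theorem}
\begin{proof}
Suppose that an optimal solution $w$ of the relaxation violates some step, and let $j$ be the first one. Take $s$ from Lemma~\ref{lem:back}, and take $x$ and $k$ from Lemma~\ref{lem:forw}. Then $w_s,\ldots,w_j,x_{j+1},\ldots,x_k$ is a critical slowdown.
\end{proof}

\section{Explicit conditions for exactness}\label{sec:explicit}
The hypothesis of Theorem~\ref{th:main} can be tested in one pass. Set $\xi_1=+\infty$ and, with $L_i(+\infty)=+\infty$,
\[
\xi_{i+1}=\min\big\{L_i(\xi_i),\ \max\{w^+,y_{i+1}\}\big\},
\]
resetting $\xi_{i+1}$ to $+\infty$ whenever it is at least $z_{i+1}$. By induction, $\xi_i$ is the least value at node $i$ of a full-traction sequence that starts at or above $w^+$ and satisfies $y\leq x<z$ at each of its nodes. So a critical slowdown exists if and only if $\min_i\xi_i<w^-$.

There are also conditions that can be read directly from the data.

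\begin{corollary}\label{cor:expl}
Relaxation \eqref{eq:R} with bounds $(y,z)$ is exact in each of the following cases:
\begin{itemize}
\item[(i)] $\wmax_i\leq w^+$ for $1<i<n$, which always holds if $\lambda\gamma=0$;
\item[(ii)] $\wmin_i\geq w^-$ for $1<i<n$;
\item[(iii)] for some finite $v\in[w^-,w^+]$,
\begin{equation}\label{eq:height}
h\sum_{i=j}^{k-1}\big(b_i+\gamma v-U(v)\big)\leq v-w^-\qquad\text{for all }1\leq j<k\leq n.
\end{equation}
\end{itemize}
In particular, taking $v=w^-$, it is exact if $b_i\leq a-\gamma w^-$ for all $i$.
\end{corollary}
\begin{proof}
A critical slowdown only involves interior nodes, so (i) and (ii) exclude it. In case (iii), consider a critical slowdown ending at node $k$, and let $j<k$ be its last node with $x_j\geq v$. Put $d_i=h(b_i+\gamma v-U(v))$. Then $x_{j+1}\geq L_j(v)=v-d_j$. For $j<i<k$ we have $x_i<v$, and so $x_{i+1}-x_i=h(U(x_i)-\gamma x_i-b_i)\geq-d_i$. Summing and using \eqref{eq:height} gives $x_k\geq w^-$, a contradiction.
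\end{proof}

Cases (i) and (ii) do not restrict the slopes at all. Case (iii) limits the accumulated climb rather than the steepness. For example, take $a=1$, $p=10$, $\gamma=4\cdot10^{-4}$, $\Lambda=0.08$ and $h=1$, so that $w^-=\bar w=100$ and $w^+=625$. With $v=w^+$, condition \eqref{eq:height} becomes $\sum(b_i-0.15)\leq525$. It admits a road with $b_i=0.1$ that contains a ramp of $350$ steps with $b_i=1.65$. As we see next, the assumptions of \cite{ACLL2} require $b_i\leq0.96$ wherever $\wmax_i>100$.

Our argument also improves the result for the very relaxation used in \cite{ACLL2}.

\begin{corollary}\label{cor:source}
Suppose that, for some $v\in[w^-,\bar w]$, we have $b_i\leq a-\gamma v$ for every $i<n$ with $\wmax_i>v$. Then relaxation \eqref{eq:R} with bounds $(\hat y,\wmax)$ is exact.
\end{corollary}
\begin{proof}
The hypothesis says that $L_i(v)\geq v$ whenever $\wmax_i>v$. Suppose that an optimal $w$ violates step $j$, and take $x$ and $k$ from Lemma~\ref{lem:forw}. Since $x_j=w_j>v$, we get $x_{j+1}\geq v$. If $j<i<k$ and $x_i\geq v$, then $\wmax_i\geq w_i>v$, so $x_{i+1}\geq v$. Thus $x_k\geq v\geq w^-$, a contradiction.
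\end{proof}

Assumption~3.2 of \cite{ACLL2} requires $p\tau(\tilde w_i)-\gamma\tilde w_i-b_i\geq0$ whenever $\wmax_i>\bar w$, where $\tilde w_i=(\bar w+hb_i)/\rho$. If $b_i+\gamma\bar w>0$, then $\tilde w_i>\bar w$, and the assumption gives $b_i<a-\gamma\bar w$. If $b_i+\gamma\bar w\leq0$, this inequality is trivial. So Corollary~\ref{cor:source} with $v=\bar w$ contains \cite[Proposition~5.1]{ACLL2}, and shows that Assumption~3.1 of that paper can be dropped.

\section{Necessary and sufficient conditions for classes of roads}\label{sec:sharp}
We now prove that neither level in \eqref{eq:levels} can be improved, whatever the vehicle, the weight and the discretization step.

\begin{theorem}\label{th:sharp}
Fix $a,p,\gamma,\eta,\Lambda,h$ with $\gamma\Lambda>0$, and let $0\leq m<w^-$ and $W>w^+$. There is an instance with $\wmin_i=m$ and $\wmax_i=W$ at the interior nodes, and boundary values in $[m,W]$, for which the optimal value of \eqref{eq:R} with bounds $(y,z)$ is strictly smaller than that of \eqref{eq:P}. If $w^-=\bar w$ and $\bar b>a-\gamma\bar w$, the instance can be chosen with $-a-\gamma W\leq b_i\leq\bar b$ for all $i$.
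\end{theorem}
\begin{proof}
We first choose a profile and multipliers, and then fit the road to them. For convenience, the nodes are numbered $-N,\ldots,K+1$, where $N,K\geq1$ are determined below. Choose $u^-\in(m,w^-)$, $u^+\in(w^+,W)$, $\Delta>0$ and $0<\delta<\min\{\Delta,u^+-\bar w\}$. Set
\[
w_i=\min\{u^+,\bar w+|i|\Delta\}\ \ (i<0),\qquad w_0=\bar w+\delta,\qquad w_i=u^-\ \ (i>0).
\]

\emph{Multipliers.} Let $\hat q=(u^-)^{-3/2}/(2\gamma)$. Since $u^-<(2\kappa)^{-2/3}$, we have $\hat q>\Lambda+1/p$. Choose $q_0$ with
\[
\Lambda+1/p<q_0<\min\{\hat q,(\Lambda+1/p)/\rho\}.
\]
Put $\theta_0=1$, $\theta_i=0$ for $i>0$, and $\theta_i=p(q_i-\Lambda)_+$ for $i<0$. Define $q_i$ in both directions from $q_0$ by
\begin{equation}\label{eq:q}
q_{i-1}=\rho q_i+\tfrac h2(1-\theta_i)w_i^{-3/2}.
\end{equation}
These numbers do not depend on $\delta$. For $i\geq0$ we have $\hat q-q_i=\rho^{-i}(\hat q-q_0)$, so there is a least $K\geq1$ with $q_K\leq\Lambda$.

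In the other direction, put $\chi_i=\Lambda+1/p-q_i$. Then $\chi_{-1}>0$, because $q_{-1}=\rho q_0$. If $i<0$, $q_i>\Lambda$ and $\chi_i>0$, then Assumption~\ref{ass} gives
\[
\chi_{i-1}=h\kappa+\big(\rho-\tfrac{hp}2w_i^{-3/2}\big)\chi_i>0 .
\]
If in addition $w_i=u^+$, then $q_i-q_{i-1}\geq h\big(\gamma\Lambda-\frac12(u^+)^{-3/2}\big)$, a positive constant. So there is a least $N\geq1$ with $q_{-N}\leq\Lambda$, and $0\leq\theta_i<1$ for $-N\leq i<0$.

\emph{The road.} Let $F_i=p\tau(w_i)$ for $-N<i<0$, and $F_i=a$ for $0\leq i<K$. For $i\in\{-N,K\}$, let $F_i=0$ if $q_i\geq\eta\Lambda$, and $F_i=-a$ otherwise. Take $w_{-N}$ and $w_{K+1}$ as boundary values, and set
\begin{equation}\label{eq:b}
b_i=F_i-\gamma w_i+(w_i-w_{i+1})/h,
\end{equation}
so that $f_i(w)=F_i$. The profile $w$ belongs to $X'(\wmin,\wmax)$ and violates step $0$.

\emph{Optimality of $w$.} Every $v\in X'(\wmin,\wmax)$ of finite cost satisfies
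\[
R(v)\geq h\sum_i\Big[\Lambda e(f_i(v))+\Big(\frac{\theta_i}p-q_i\Big)f_i(v)\Big]+h\sum_i\big[q_if_i(v)+(1-\theta_i)\tau(v_i)\big],
\]
with equality for $v=w$. As a function of $f_i(v)\in[-a,a]$, each bracket of the first sum is convex. Its slope on $[0,a]$ is zero for $-N<i<0$, negative for $0\leq i<K$, and nonnegative on the two end steps, where its slope on $[-a,0]$ is $\eta\Lambda-q_i$. So it is minimized at $F_i$, and uniquely so for $i=0$. The second sum equals
\[
\const+\sum_{i=-N+1}^{K}\big[(q_{i-1}-\rho q_i)v_i+h(1-\theta_i)\tau(v_i)\big].
\]
By \eqref{eq:q} and convexity, each of these terms is minimized at $v_i=w_i$, and uniquely so for $i\neq0$. Thus $R(v)\leq R(w)$ forces $v_i=w_i$ for $i\neq0$ and $f_0(v)=a$, that is, $v=w$. Since $w\notin X$, we conclude that $R(w)<\min_XJ$.

\emph{The tightened bounds do not cut off $w$.} Let $x$ agree with $w$ except at nodes $1,\ldots,K$, where $x_i=L_{i-1}(x_{i-1})$. Let $x'$ agree with $w$ except at nodes $-N+1,\ldots,0$, where $x'_i=L_i^{-1}(x'_{i+1})$. By monotonicity, $x\leq w\leq x'$. The violation at step $0$ tends to zero with $\delta$, so $x'-x\to0$ as $\delta\to0$. Both profiles use full traction on the steps $-N<i<K$. On the two end steps their forces are at least $F_i$ and tend to $F_i\leq0$. So $x,x'\in X$ for small $\delta$, and then $y\leq w\leq z$. This proves the first claim.

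Finally, $w$ is nonincreasing, and \eqref{eq:b} gives
\[
-a-\gamma W\leq b_i\leq a-\gamma u^-+(\Delta+\bar w-u^-)/h .
\]
If $w^-=\bar w$, the right-hand side is below $\bar b$ when $\Delta$ and $\bar w-u^-$ are small.
\end{proof}

Combining Theorem~\ref{th:sharp} with Corollary~\ref{cor:expl} gives the following characterization. Note that $w^-=\bar w$ is equivalent to $2\gamma\bar w(1+\lambda\Pmax)\leq a$.

\begin{corollary}\label{cor:iff}
Fix $a,p,\gamma,\eta,\Lambda,h$ and $0\leq m\leq W$, and consider relaxation \eqref{eq:R} with bounds $(y,z)$.
\begin{itemize}
\item[(i)] It is exact for all instances with speed limits in $[m,W]$ if and only if $W\leq w^+$ or $m\geq w^-$.
\item[(ii)] Let $2\gamma\bar w(1+\lambda\Pmax)\leq a$. It is exact for all instances with speed limits in $[m,W]$ and $\max_ib_i\leq\bar b$ if and only if
\[
W\leq w^+\qquad\text{or}\qquad m\geq\bar w\qquad\text{or}\qquad\bar b\leq a-\gamma\bar w .
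\]
\end{itemize}
\end{corollary}

The instances used for (ii) correspond to actual slope angles whenever $[-a-\gamma W,\bar b]\subseteq[g(c-1),g(c+1)]$. When $w^-<\bar w$, those used for (i) have one step with $b_i$ of order $1/h$. Since $J\leq R$, the box relaxation $\min\{J(w):y\leq w\leq z\}$ also has a gap on all these instances.

\section{Loss of hidden convexity}\label{sec:two}
Theorem~\ref{th:sharp} concerns one relaxation. The next result is an obstruction for all of them.

\begin{theorem}\label{th:two}
Fix $a,p,\gamma,\eta,\Lambda,h$ with $\gamma>0$ and $p\Lambda>1$, and let $\bar b>a$. There is an instance of \eqref{eq:P}, with $\wmin_i=0$ at the interior nodes and all $b_i\leq\bar b$, that has exactly two optimal solutions.
\end{theorem}
\begin{proof}
The derivatives of $L_i$ do not depend on $i$, and we write them as $L'$ and $L''$. Choose $u>\bar w$ with $pu^{-3/2}\leq\gamma(p\Lambda-1)$, and let $\ell=L'(u)\in(0,1)$. The choice of $u$ gives
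\begin{equation}\label{eq:u}
hp\,\varphi'(u)\geq h\gamma+\tfrac{hp}2u^{-3/2}=1-\ell .
\end{equation}
Fix a sequence $u>v_1>\cdots>v_k>0$ that avoids $\bar w$ and whose gaps, including $u-v_1$ and $v_k-0$, are at most $h(\bar b-a)$. For a large integer $s$ and a small $\epsilon>0$, let $n=s+k+3$ and
\[
\tilde w=(\underbrace{u,\ldots,u}_{s+1},v_1,\ldots,v_k,\epsilon,\epsilon).
\]
Choose $b_i$ so that $\tilde w_{i+1}=L_i(\tilde w_i)$ for all $i$. Then $b_i\leq a+(\tilde w_i-\tilde w_{i+1})/h\leq\bar b$.

Define $\psi_1=0$ and $\psi_i=(\psi_{i-1}+\varphi'(\tilde w_i))/L'(\tilde w_i)$ for $1<i<n$. Then
\[
\psi_i=\varphi'(u)\,\frac{\ell^{1-i}-1}{1-\ell}\qquad(i\leq s+1).
\]
The $v_i$ are fixed, so for large $s$ the numbers $\psi_{s+1},\ldots,\psi_{n-2}$ are positive and of order $\ell^{-s}$. Choose $\epsilon$ so that $\varphi'(\epsilon)=-\psi_{n-2}$. Then $\psi_{n-1}=0$, and $\epsilon$ is of order $\ell^{2s/3}$.

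Near $\tilde w$, describe the interior nodes by the coordinates $x=w_2$ and $t_i=L_i(w_i)-w_{i+1}$, $2\leq i\leq n-2$. Let $\Phi(x,t)=\sum_{i=2}^{n-1}\varphi(w_i)$. By the definition of $\psi$, the function $\Phi-\sum_i\psi_it_i$, which is separable in the variables $w_i$, is stationary at $\tilde w$. Hence, at $(x,t)=(u,0)$,
\[
\frac{\partial\Phi}{\partial t_i}=\psi_i>0,\qquad\frac{\partial\Phi}{\partial x}=0,\qquad
\frac{\partial^2\Phi}{\partial x^2}=\sum_{i=2}^{n-1}\Big(\frac{\partial w_i}{\partial x}\Big)^2\big[\tau''(\tilde w_i)-\psi_iL''(\tilde w_i)\big].
\]
For $i\leq s+1$ we have $\partial w_i/\partial x=\ell^{i-2}$ and $L''(u)=hp\,\tau''(u)$. For $i>s+1$ we have $0<\partial w_i/\partial x\leq\ell^s$. So the nodes with values $v_1,\ldots,v_k$ contribute $O(\ell^s)$ to the sum, and node $n-1$ contributes $O(\ell^{2s}\epsilon^{-5/2})=O(\ell^{s/3})$. Summing the geometric series and using \eqref{eq:u}, we obtain
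\[
\lim_{s\to\infty}\frac{\partial^2\Phi}{\partial x^2}(u,0)=\frac{\tau''(u)}{1-\ell^2}\Big(1-\frac{hp\,\varphi'(u)}{\ell(1-\ell)}\Big)<0 .
\]

Fix a large $s$. Then $\Phi(\cdot,0)$ is strictly concave near its stationary point $u$. So there are $x^-<u<x^+$, arbitrarily close to $u$, with $\Phi(x^-,0)=\Phi(x^+,0)$. Let $(\zeta^\pm_2,\ldots,\zeta^\pm_{n-1})$ be the points with coordinates $(x^\pm,0)$. Take the boundary values $w_1=L_1^{-1}(x^+)$ and $w_n=L_{n-1}(\zeta^-_{n-1})$, and set $\wmax_i=2u$ at the interior nodes.

By monotonicity, every $w\in X$ satisfies $\zeta_i^-\leq w_i\leq\zeta_i^+$ at the interior nodes. If $x^\pm$ are close enough to $u$, all profiles within these bounds have positive forces. Thus both $\zeta^\pm$ define feasible profiles, and $J=\const+h\Phi$ on $X$. Moreover, on $X$ the vector $t$ is small and nonnegative, and $x\in[x^-,x^+]$. Hence $\Phi(x,t)\geq\Phi(x,0)\geq\Phi(x^\pm,0)$, with equality throughout only if $t=0$ and $x\in\{x^-,x^+\}$.
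\end{proof}

The optimal set of a convex problem is connected. So for these instances there is no convex problem, in any variables, whose optimal set is mapped continuously onto that of \eqref{eq:P}.

\section{Global solution for an arbitrary road}\label{sec:alg}
An exact convex relaxation allows one to reach a global accuracy $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$. We show that this consequence survives the loss of convexity. We count as one operation an arithmetic operation, a comparison, or the computation of the real roots of a univariate polynomial of degree at most $3d$, with $d$ as below. Evaluating $L_i^{-1}$ is already an operation of the last kind.

Let $m=\min_{1<i<n}y_i$ and $W=\max_iz_i$. We may assume that $m>0$. Indeed, every $w\in X$ with $J(w)\leq J(z)$ satisfies $h\tau(w_i)\leq J(z)+\Lambda nha$ for $i<n$. So the interior lower limits can be raised to at least $h^2/(J(z)+\Lambda nha)^2$ without losing an optimal solution. Put
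\[
D=W+ha,\qquad\omega=\min\Big\{hU(W),\frac m{16},\frac{\bar w}{16}\Big\},\qquad Q=\Big\lceil\frac D\omega\Big\rceil,\qquad E=2n(\Lambda+hm^{-3/2}).
\]
If the vehicle, the weight and the path length are fixed, and $W$ and $J(z)$ stay bounded as $n$ grows, then $Q=O(n^2)$.

\begin{theorem}\label{th:alg}
Let $\varepsilon>0$ and $d=\max\{2,\lceil\log_4(16nED/\varepsilon)\rceil\}$. For every instance, a point $w\in X$ with $J(w)\leq\min_XJ+\varepsilon$ can be computed with $n^4Q\,(d+\log(nQ))^{O(1)}$ operations.
\end{theorem}

The proof is by dynamic programming. The difficulty is to keep the number of pieces of the value function from being multiplied at every step.

\subsection{Reformulation}
Write $f_i=f_i^+-f_i^-$, with $0\leq f_i^+\leq U(w_i)$ and $0\leq f_i^-\leq a$. Then $f_i^+-\eta f_i^-\geq e(f_i)$, with equality if one of the two parts vanishes. Put $x_{2i-1}=w_i$ and $x_{2i}=w_{i+1}+hf_i^-$. Up to an additive constant, \eqref{eq:P} is equivalent to
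\begin{equation}\label{eq:chain}
\min\Big\{\sum_{j=1}^{2n-1}\phi_j(x_j):\ x_j\in I_j,\ \ \sigma_j^-(x_j)\leq x_{j+1}\leq\sigma_j^+(x_j)\Big\},
\end{equation}
with the following data, except that $\phi_1=\phi_{2n-1}=0$:
\[
\begin{array}{c|cccc}
j&I_j&\sigma_j^-(x)&\sigma_j^+(x)&\phi_j(x)\\\hline
2i-1&[y_i,z_i]&\rho x-hb_i&L_i(x)&h\tau(x)+\Lambda(\eta-\rho)x\\
2i&[y_{i+1},z_{i+1}+ha]&x-ha&x&\Lambda(1-\eta)x
\end{array}
\]
All $I_j$ lie in $[0,D]$. The maps $\sigma_j^\pm$ are strictly increasing, with slope at most $1$. For $x\in I_j$, the \emph{window} $[\sigma_j^-(x),\sigma_j^+(x)]$ has length at least $\omega$, and it meets $I_{j+1}$ because $y,z\in X$. For a continuous function $G$ on $I_{j+1}$, let $(S_jG)(x)$ be the minimum of $G$ over this intersection. It is continuous in $x$.

A \emph{cell} is a closed interval $A\subseteq I_j$ of length at most $\omega$. A \emph{tail function} on $A$ is a function
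\[
F(x)=\sum_{k=j}^{j'}\phi_k(x_k),\qquad x_j=x,\quad x_{k+1}=\sigma_k(x_k),
\]
for some $j'\geq j$ and fixed choices $\sigma_k\in\{\sigma_k^-,\sigma_k^+\}$. We require that, as $x$ ranges over $A$, the range of each $x_k$ lies in $I_k$ and does not contain $\bar w$ in its interior.

\begin{lemma}\label{lem:taylor}
Let $P$ be the Taylor polynomial of degree $d$ of a tail function $F$ at the midpoint of its cell. Then $|F'-P'|\leq\delta:=2E\,4^{-d}$ on the cell.
\end{lemma}
\begin{proof}
On the range of $x_k$, the map $\sigma_k$ is either affine with slope in $(0,1]$, or it equals $\rho x+hp\tau(x)+\const$ and the range lies in $[\bar w,\infty)$. In the second case, take a complex $x$ within distance $2\omega\leq\bar w/8$ of the range, and let $\zeta=\frac{hp}2x^{-3/2}$. By Assumption~\ref{ass}, $|\zeta|\leq(8/7)^{3/2}\rho<1.3\rho$, and $|\arg\zeta|\leq\frac32\arcsin\frac18<0.2$. So $|\zeta|\leq2\rho\cos(\arg\zeta)$, which gives $|\rho-\zeta|\leq\rho\leq1$.

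By induction on $k$, each $x_k$ therefore extends analytically to the disc of radius $2\omega$ about the midpoint. Its derivative there has modulus at most $1$, so it stays within $2\omega$ of its value at the midpoint. Since $2\omega\leq m/8$, we have $|\phi_k'(x_k)|\leq\Lambda+hm^{-3/2}$, and so $|F'|\leq E$ on the disc. Points of the cell are within $\omega/2$ of the midpoint, and Cauchy's estimates give $|F'-P'|\leq E\sum_{k\geq d}4^{-k}\leq\delta$.
\end{proof}

\subsection{One step of the recursion}
A continuous function $G$ on $I_j$ has a \emph{description of size $(C,r,K)$} if:
\begin{itemize}
\item $I_j$ is divided into at most $C$ cells, each carrying a list of at most $r$ tail functions and their Taylor polynomials;
\item the cells are divided into at most $K$ intervals in total, called \emph{pieces};
\item on each piece, $G$ is a constant plus a polynomial from the list of the cell.
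\end{itemize}

\begin{lemma}\label{lem:step}
From a description of size $(C,r,K)$ of $G$ on $I_{j+1}$, one can compute a function $\tilde G$ on $I_j$ with $|\tilde G-\phi_j-S_jG|\leq2\delta D$, together with a description of size
\[
\big(C+O(Q),\ \ r+1,\ \ K+O(Crd+Q)\big).
\]
\end{lemma}
\begin{proof}
If $I_j$ or $I_{j+1}$ is a point, then $S_jG$ is constant and the only tail function needed is $\phi_j$. We assume that neither is a point.

\emph{Running minima.} Divide $I_{j+1}$ into at most $Q$ \emph{blocks} of length at most $\omega$. In each block $[s,t]$ choose a minimizer $\nu$ of $G$. It splits the block into a \emph{left part} $[s,\nu]$ and a \emph{right part} $[\nu,t]$. Define $\hat G(x)=\min_{[s,x]}G$ on the left part and $\hat G(x)=\min_{[x,t]}G$ on the right part.

Cut the pieces of $G$ at the ends of all parts. In each cell, also cut at the critical points of the nonconstant listed polynomials. This gives at most $K+Crd+2Q$ intervals, on each of which $G$ is constant or strictly monotone.

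Consider such an interval in a left part. There, $\hat G$ is constant, or equal to $G$, or first constant and then equal to $G$. In the last case $G>\hat G$ at the left endpoint. So there is a preceding interval in the same part, $\hat G$ is constant on all of it, and the two constant stretches can be merged. Right parts are symmetric. Hence $I_{j+1}$ is divided into at most $K+Crd+2Q$ intervals, on each of which $\hat G$ is constant or coincides with a single piece of $G$. We call their ends the \emph{breakpoints} of $\hat G$.

\emph{Window minima.} Cut $I_j$ at the preimages, under $\sigma_j^-$ and $\sigma_j^+$, of the ends of all parts. This gives $O(Q)$ intervals. Let $x$ vary in the interior of one of them. The two ends of the window cannot be interior to the same block. So the window meets $I_{j+1}$ in a final segment of one block, a fixed set of whole blocks, and an initial segment of another block, where some of these may be absent.

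The minimum of $G$ on the final segment is $\hat G(\sigma_j^-(x))$ if $\sigma_j^-(x)$ lies in a right part, and is constant otherwise. The minimum on the initial segment is $\hat G(\sigma_j^+(x))$ if $\sigma_j^+(x)$ lies in a left part, and is constant otherwise. Thus $S_jG$ is the minimum of a nondecreasing function, a constant and a nonincreasing function. After at most two further cuts per interval, $S_jG$ has one of the following forms on each of $O(Q)$ intervals:
\begin{itemize}
\item a constant;
\item $\hat G\circ\sigma_j^-$, with $\sigma_j^-$ taking values in a right part;
\item $\hat G\circ\sigma_j^+$, with $\sigma_j^+$ taking values in a left part.
\end{itemize}

\emph{The new description.} Define the \emph{pullback} of a point interior to a left part as its preimage under $\sigma_j^+$, and that of a point interior to a right part as its preimage under $\sigma_j^-$. Each point has at most one pullback. The new cells are obtained by cutting the $O(Q)$ intervals above at $\bar w$, at the multiples of $\omega$, and at the pullbacks of the ends of the old cells. There are $C+O(Q)$ of them. The new pieces are obtained by also cutting at the pullbacks of the breakpoints of $\hat G$. There are $K+O(Crd+Q)$ of them.

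The list of every new cell $A$ contains $\phi_j$. If $S_jG$ has the form $\hat G\circ\sigma$ on $A$, then $\sigma(A)$ lies in a single old cell, and we add $\phi_j+F\circ\sigma$ for every $F$ in the list of that cell. These are at most $r+1$ tail functions.

On each new piece, $\phi_j+S_jG$ equals, up to a constant, either $\phi_j$ or $\phi_j+P\circ\sigma$, where $P$ is the polynomial of such an $F$. By Lemma~\ref{lem:taylor} and $|\sigma'|\leq1$, its derivative is within $\delta$ of that of a listed tail function. It is therefore within $2\delta$ of $\tilde P'$, where $\tilde P$ is the Taylor polynomial of that tail function. Let $\tilde G$ be the continuous function that has derivative $\tilde P'$ on each piece and agrees with $\phi_j+S_jG$ at the left end of $I_j$. Integration gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Start from $G_{2n-1}=0$ on the point $I_{2n-1}$, and compute $G_{2n-2},\ldots,G_2$ by Lemma~\ref{lem:step}. Then, starting from the fixed value $x_1$, choose $x_{j+1}$ as a minimizer of $G_{j+1}$ in the window of $x_j$. The sequence $x$ is feasible for \eqref{eq:chain}. If $x^*$ is optimal for \eqref{eq:chain}, then for $2\leq j\leq2n-2$,
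\[
\phi_j(x_j)+G_{j+1}(x_{j+1})\leq G_j(x_j)+2\delta D,\qquad
G_j(x_j^*)\leq\phi_j(x_j^*)+G_{j+1}(x_{j+1}^*)+2\delta D .
\]
Summing and using $G_2(x_2)\leq G_2(x_2^*)$, we see that the cost of $x$ exceeds the optimum by at most $8n\delta D\leq\varepsilon$. So $w_i=x_{2i-1}$ is the required point.

By Lemma~\ref{lem:step}, all descriptions have $C=O(nQ)$, $r=O(n)$ and $K=O(n^3Qd)$. In one stage, each of the $O(n^2Q)$ Taylor polynomials is computed with $O(nd^2)$ operations on truncated power series, and its critical points with one root computation. The rest of the stage consists of sorting and scanning the pieces, and of keeping the minima of the whole blocks in a priority queue. Each piece requires $O(1)$ equations to be formed and solved. These have degree at most $3d$ in $\sqrt x$. So a stage costs $n^3Q\,(d+\log(nQ))^{O(1)}$ operations, and there are fewer than $2n$ stages. The forward pass stays within the same bound.
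\end{proof}

\section{Conclusions}\label{sec:concl}
With two-sided bound tightening, the convex relaxation of the speed planning problem can fail only if the road slows the vehicle from $w^+$ to below $w^-$ under full traction. This removes one assumption of \cite{ACLL2} and replaces its pointwise slope bound with a much weaker condition. For a single instance the condition is only sufficient, but over the classes of Corollary~\ref{cor:iff} it yields necessary and sufficient conditions. Outside these classes the problem may have two isolated global minimizers, yet it can still be solved at a cost polynomial in $\log(1/\varepsilon)$. That bound counts real-number operations and is linear in the data ratio $Q$. We do not know whether the dependence on $Q$ can be made logarithmic.

\end{document}
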